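\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Sx}{\Sigma_x}
\newcommand{\Sd}{\Sigma_\delta}
\newcommand{\Su}{\Sigma_\upsilon}
\newcommand{\et}{\varepsilon_t}
\newcommand{\eg}{\varepsilon_g}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Exact Asymptotics of Adversarial Training:\\ A Short Proof by Rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

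\begin{document}
\maketitle

\begin{abstract}
Tanner, Vilucchio, Loureiro and Krzakala described the errors of an adversarially trained linear classifier, for $n$ Gaussian samples in dimension $d$ with $n/d\to\alpha$, by eight self-consistent equations. Existing proofs rely on the state evolution of a message passing algorithm or on Gordon's min-max theorem. We give a short proof that uses neither. The data matrix is replaced by one fixed operator between two Hilbert spaces, and the estimator follows the minimiser of the same risk written for that operator. Comparing this minimiser and its multiplier with rotated copies forces equality in the Cauchy--Schwarz inequality, and the equality case is the system of equations. The proof covers non-smooth losses, any likelihood, non-commuting geometries and every ridge strength $\lambda\ge0$. It also shows that the equations are solvable outside degenerate regimes.
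\end{abstract}

\section{INTRODUCTION}

Adversarial training protects a classifier by fitting it to worst-case perturbations of its inputs \citep{madry}. For linear classifiers on Gaussian data, the price of this protection can be computed exactly. \citet[Theorem~3.1]{tanner} do so when the data, the attack and the defence each have their own geometry, and their study of the trade-off between accuracy and robustness rests on that theorem.

The theorem concerns a single convex minimisation, yet its proofs first exchange this problem for a different one: an iterative algorithm, or an auxiliary min-max problem. Much of the work then goes into analysing the substitute and relating it to the estimator.

Here we keep the minimisation problem and pass to the limit in the data matrix. Our \textbf{main contributions} are the following.
\begin{itemize}
\item We prove the theorem for $\lambda>0$ with five short lemmas. Beyond textbook probability and convexity, they use only that a normalised Gaussian matrix has bounded norm.
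\item We obtain the equations from a symmetry argument. No scalar potential is derived or differentiated, and the existence of a solution comes with the proof.
\item We treat $\lambda=0$ by a separate elementary argument. We also allow the three geometries not to commute, and correct some misprints in the original statement.
\end{itemize}
Section~\ref{sec:setting} fixes the model and Section~\ref{sec:main} states the result. Complete proofs are in the Supplementary Materials.

\subsection*{Related works}

\paragraph{Adversarial attacks ---}
Sharp asymptotics for adversarially trained linear models were obtained by \citet{jsh}, \citet{js} and \citet{taheri} from the convex form of the min-max theorem of \citet{gordon}; see \citet{tah}. \citet{tanner} map their risk to a message passing iteration, and import the state evolution theorem of \citet{jm} and the main results of \citet{loureiro}. The most direct later proof known to us is that of \citet{vilucchio}, who adapt Gordon's theorem and assume simultaneously diagonalisable matrices. A proof along that route needs the comparison theorem, a restriction to compact sets, a reduction to a scalar min-max problem, convergence and uniqueness for that problem, and a translation of its stationarity conditions. None of these steps occurs below.

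\paragraph{Exact asymptotics ---}
Several of our tools are borrowed. Lemma~\ref{lem:op} uses the conditioning method of \citet{bolthausen} and \citet{bm11}, in a Gram--Schmidt form close to the coupling of \citet{reeves}. The view of a large Gaussian matrix as a bounded operator comes from the study of wide neural networks \citep{chizat,yang}. Locating an estimator through an approximate stationary point follows \citet{bm12}. The contraction in Lemma~\ref{lem:conv} is a static form of the convergence argument of \citet{bolthausen} and \citet{dm}. Convex problems in Hilbert space were used to solve equations of this type by \citet{mrsy}, \citet{bk} and \citet{celentano}, where the link to the estimator is Gordon's theorem; the last paper also announces an infinite-dimensional representation of state evolution.

To our knowledge, what is new is to minimise the original risk for the limit operator and to identify its minimiser by rotation (Lemma~\ref{lem:rot}). That lemma does the job of Gordon's comparison.

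\section{SETTING SPECIFICATION}\label{sec:setting}

We observe $n$ independent pairs $(\bm x_i,y_i)\in\RR^d\times\{\pm1\}$, with $\bm x_i\sim\mathcal N(0,\Sx)$ and $y_i\sim\PP(\cdot\mid\bt_0^\top\bm x_i/\sqrt d)$. The likelihood is any measurable one. The \emph{probit} model is $y=\sign(\bt_0^\top\bm x/\sqrt d+\tau N)$, with $N$ an independent standard Gaussian and $\tau\ge0$. The teacher $\bt_0$ is deterministic; a random teacher is handled by conditioning on it. We let $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$. In both $\RR^d$ and $\RR^n$, inner products are normalised by $d$:
\[
\ip{\bm a}{\bm b}=\bm a^\top\bm b/d,\qquad \|\bm a\|^2=\ip{\bm a}{\bm a}.
\]

An estimator $\hat\bt$ predicts $\sign(\hat\bt^\top\bm x)$. On a fresh sample, $E_{\rm gen}$ is the probability of a wrong prediction. The adversarial error $E_{\rm adv}$ is the probability that the prediction at $\bm x+\bm\delta$ is wrong for some $\bm\delta$ with $\bm\delta^\top\Su^{-1}\bm\delta\le\eg^2$, where $\Su$ is the attack matrix. The boundary error is $E_{\rm bnd}=E_{\rm adv}-E_{\rm gen}$.

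\subsection{The Adversarial Empirical Risk}

Let $g$ be a convex non-increasing loss. During training, each input may be moved by any $\bm\delta$ with $\bm\delta^\top\Sd^{-1}\bm\delta\le\et^2$, where $\Sd$ is the defence matrix. Put $\|\bt\|_\delta^2=\ip{\bt}{\Sd\bt}$. The worst perturbation lowers the margin by $\et\|\bt\|_\delta$, so $\hat\bt$ is a minimiser of the convex function
\begin{equation}\label{eq:risk}
R_d(\bt)=\frac1d\sum_{i=1}^n g\big(Z_i(\bt)\big)+\frac\lambda2\|\bt\|^2,
\qquad Z_i(\bt)=y_i\frac{\bt^\top\bm x_i}{\sqrt d}-\et\|\bt\|_\delta .
\end{equation}
When $\et=0$ the defence matrix plays no role and we take $\Sd=I$. The overlaps of $\hat\bt$ are
\[
m_d=\ip{\bt_0}{\Sx\hat\bt},\quad q_d=\ip{\hat\bt}{\Sx\hat\bt},\quad
P_d=\ip{\hat\bt}{\Sd\hat\bt},\quad A_d=\ip{\hat\bt}{\Su\hat\bt}.
\]

\section{MAIN TECHNICAL RESULTS: EXACT ASYMPTOTICS}\label{sec:main}

\paragraph{Assumptions}
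\begin{description}
\item[(A1)] The matrices $\Sx,\Sd,\Su$ are positive definite with bounded norms, and $\ip{\bt_0}{\Sx\bt_0}\to\rho\in(0,\infty)$. For every product $B$ of these matrices the limits
\[
\mathsf t[B]=\lim d^{-1}\tr B,\qquad \mathsf s[B]=\lim\ip{\Sx\bt_0}{B\Sx\bt_0}
\]
exist, and $\mathsf t[\Sx]>0$.
\item[(A2)] The loss satisfies $|g(z)|\le C(1+z^2)$.
\item[(A3)] Only if $\lambda=0$: the eigenvalues of $\Sd$ (of $\Sx$, when $\et=0$) are bounded away from zero, and $g$ fails to be affine on at least one of $(-\infty,0)$ and $(0,\infty)$.
\end{description}

The limits in (A1) exist in the spectral setting of \citet{tanner}; see \eqref{eq:mu} below. Assumption (A2) is the scaling condition they inherit from \citet{loureiro}. Assumption (A3) removes two pathologies of the case $\lambda=0$. First, one eigenvalue $d^{-2}$ shared by $\Sx$ and $\Sd$ is invisible in the limiting spectrum, but makes $A_d$ diverge. Second, if $g$ is affine on both half-lines then $R_d-R_d(0)$ is positively homogeneous, so a coercive risk is minimised only at $0$.

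\paragraph{The equations}
Given $m,q,V,P$, let $(\nu,\omega)$ be a centred Gaussian pair with covariance $\big(\begin{smallmatrix}\rho&m\\m&q\end{smallmatrix}\big)$, and draw $y\sim\PP(\cdot\mid\nu)$. Define
\[
\mathcal P(y,\omega)=\argmin_x\Big[\frac{(x-\omega)^2}{2V}+g\big(yx-\et\sqrt P\big)\Big],
\qquad f_g(y,\omega)=\frac{\mathcal P(y,\omega)-\omega}{V}.
\]
The four channel equations are
\begin{equation}\label{eq:channel}
\hat m=\alpha\,\E\Big[\frac{\nu-m\omega/q}{\rho-m^2/q}\,f_g\Big],\quad
\hat q=\alpha\,\E f_g^2,\quad
\hat V=-\alpha\,\E\,\partial_\omega f_g,\quad
\hat P=\frac{\alpha\et}{\sqrt P}\,\E[yf_g].
\end{equation}
Put $\Lambda=\lambda I+\hat V\Sx+\hat P\Sd$ and
$Q[B]=\hat m^2\,\mathsf s[\Lambda^{-1}B\Lambda^{-1}]+\hat q\,\mathsf t[\Sx\Lambda^{-1}B\Lambda^{-1}]$.
The four prior equations are
\begin{equation}\label{eq:prior}
m=\hat m\,\mathsf s[\Lambda^{-1}],\qquad q=Q[\Sx],\qquad V=\mathsf t[\Sx\Lambda^{-1}],\qquad P=Q[\Sd],
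\end{equation}
and we set $A=Q[\Su]$. A \emph{solution} is a tuple for which the equations hold and make sense: $V,P>0$, $m^2<\rho q$, and $\Lambda^{-1}$ is bounded uniformly in $d$. Then $\Lambda^{-1}$ is a uniform limit of polynomials in $\Lambda$, so the limits in \eqref{eq:prior} exist.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $\lambda,\et,\eg\ge0$.

(i) Take any solution of \eqref{eq:channel}--\eqref{eq:prior}. With probability tending to one $R_d$ has minimisers, and $(m_d,q_d,P_d,A_d)\to(m,q,P,A)$ in probability, uniformly over them. Moreover $E_{\rm gen}\to\PP(y\omega<0)$ and $E_{\rm bnd}\to\PP(0<y\omega<\eg\sqrt A)$, and $E_{\rm adv}$ tends to the sum. In the probit model,
\begin{align}
E_{\rm gen}&\to\frac1\pi\arccos\frac{m}{\sqrt{(\rho+\tau^2)q}},\label{eq:egen}\\
E_{\rm bnd}&\to\int_0^{\eg\sqrt{A/q}}\erfc\bigg(\frac{-mt/\sqrt q}{\sqrt{2(\rho+\tau^2-m^2/q)}}\bigg)\frac{e^{-t^2/2}}{\sqrt{2\pi}}\,dt.\label{eq:ebnd}
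\end{align}

(ii) If $\lambda>0$, a solution exists unless $P_d\to0$ in probability. If $\lambda=0$, a solution exists provided that, with probability tending to one, some minimiser has $\|\hat\bt\|\le C$ and an average training loss in a fixed compact subinterval of $(\inf g,g(0))$.
\end{theorem}

The proof replaces the data matrix by an operator $T+S^*$, where $T$ and $S$ send each vector to a Gaussian whose variance is its squared norm. At the minimiser $w$ of the limiting risk, with multiplier $u$, rotations show that
\[
S^*w=Vu,\qquad T^*u=\hat m\,w_0-\hat V w,
\]
where $w_0$ is the teacher. The eight equations are obtained by taking inner products in these two identities. Appendices~\ref{app:main}--\ref{app:zero} give the details.

The provisos in (ii), which the original statement leaves implicit, cannot simply be dropped. If $\Sx=\Sd=I$, $\lambda>0$ and $\et>1+\alpha^{-1/2}$, then with high probability every $\bt$ has non-positive average perturbed margin, and Jensen's inequality gives $\hat\bt=0$. If $\lambda=\et=0$, the logistic risk has no minimiser on separable data.

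\paragraph{Relation to the printed statement}
Write $\omega=\sqrt q\,\xi$ and $\mathcal Z_0(y,z)=\E\,\PP(y\mid z+\sqrt{\rho-m^2/q}\,N)$. The law of $y$ given $\xi$ is $\mathcal Z_0(y,m\xi/\sqrt q)$, and differentiating the Gaussian density in $z$ produces the weight in $\hat m$. This turns \eqref{eq:channel} into the form used by \citet{tanner}.

Suppose next that $\Sx,\Sd,\Su$ have a common eigenbasis, with eigenvalues $\psi_j,\zeta_j,\upsilon_j$, as in their Block Feature Model. Let $\bar\theta_j$ be the coordinates of $\Sx\bt_0$. If the empirical law of $(\psi_j,\zeta_j,\upsilon_j,\bar\theta_j)$ converges to $\mu$ with its second moments, then $\mathsf t[B]=\E_\mu B$ and $\mathsf s[B]=\E_\mu[\bar\theta^2B]$. With $\Lambda=\lambda+\hat V\psi+\hat P\zeta$, the prior equations read
\begin{equation}\label{eq:mu}
m=\E_\mu\frac{\hat m\bar\theta^2}{\Lambda},\qquad V=\E_\mu\frac{\psi}{\Lambda},\qquad
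(q,P,A)=\E_\mu\Big[(\psi,\zeta,\upsilon)\,\frac{\hat m^2\bar\theta^2+\hat q\psi}{\Lambda^2}\Big].
\end{equation}
Without a common eigenbasis, diagonal entries do not determine the traces, and \eqref{eq:prior} must be used.

The printed theorem has surplus factors $\psi$ in $P$ and $A$, and a surplus $\rho^{-1/2}$ in $\bar\theta$. Our \eqref{eq:prior} agrees with the trace formulas that close the supplement of that paper. The prefactor of $\hat P$ is printed as $-\et/(2\sqrt P)$ in the theorem and as $\et/(2\sqrt P)$ in the supplement. With the printed $\Lambda$ it must be $\et/\sqrt P$, as the stationarity condition \eqref{eq:crit} shows.

\newpage
\appendix
\part*{Supplementary Materials}

Appendix~\ref{app:main} proves the convergence of the overlaps and the existence of a solution for $\lambda>0$. Appendix~\ref{app:err} passes from overlaps to errors. Appendix~\ref{app:zero} is needed only for $\lambda=0$.

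\section{HIGH-DIMENSIONAL ASYMPTOTICS}\label{app:main}

The argument has three steps.
\begin{description}
\item[Limit operator] The data matrix acts like a fixed operator $\G$ (Section~\ref{sec:op}).
\item[Limit problem] The estimator follows the minimiser of the risk written for $\G$ (Section~\ref{sec:ref}).
\item[Equations] This minimiser yields a solution of the equations, and conversely (Sections~\ref{sec:fp} and~\ref{sec:conv}).
\end{description}

\subsection{Notations and Definitions}

We write $\bm a\approx\bm b$ if $\|\bm a-\bm b\|\to0$ in probability. The symbol $o(1)$ is also meant in probability, and ``w.h.p.'' means with probability tending to one. Let $\bm G$ have rows $\Sx^{-1/2}\bm x_i/\sqrt d$, and let $\bm w_0=\Sx^{1/2}\bt_0$. We generate the labels from independent uniform variables $\eta_i\in[0,1]$, setting $y_i=1$ when $\eta_i\le\PP(1\mid(\bm G\bm w_0)_i)$.

We quote two classical facts about a $k\times d$ matrix with independent $\mathcal N(0,1/d)$ entries, as $k/d\to\beta$. Its norm tends to $1+\sqrt\beta$ \citep{geman}. If $\beta<1$, the least of its $k$ singular values tends to $1-\sqrt\beta$ \citep{silverstein}; this is used only when $\lambda=\et=0$. For convex analysis we refer to \citet{bc}. In particular, $\omega\mapsto\mathcal P(y,\omega)$ is non-decreasing, $1$-Lipschitz and onto. Hence $-1/V\le\partial_\omega f_g\le0$. Its optimality condition is
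\begin{equation}\label{eq:prox}
u=f_g(y,\omega)\iff -yu\in\partial g\big(y(\omega+Vu)-\et\sqrt P\big),
\end{equation}
which shows that $yf_g\ge0$.

For each $d$, let $\bm h_1,\bm h_2,\dots\in\RR^n$ and $\bm\xi_1,\bm\xi_2,\dots\in\RR^d$ be standard Gaussian vectors, independent of each other and of $\bm\eta$. Their relation to $\bm G$ will be chosen in Lemma~\ref{lem:op}. They define two Hilbert spaces that do not depend on $d$ or on that choice.

\paragraph{The sample space}
Let $\eta,h_1,h_2,\dots$ be independent scalars, with $\eta$ uniform and $h_k$ standard Gaussian. Let $\KK$ be the space of their square-integrable functions, with $\ip uv=\alpha\,\E[uv]$. For $u\in\KK$, let $[u]\in\RR^n$ be $u$ applied coordinatewise to $(\bm\eta,\bm h_1,\bm h_2,\dots)$. The law of large numbers gives $\ip{[u]}{[v]}\to\ip uv$. Put $\nu=\sqrt\rho\,h_1$, and let $y\in\KK$ equal $1$ if $\eta\le\PP(1\mid\nu)$ and $-1$ otherwise.

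\paragraph{The weight space}
Let $B,B',B_k$ denote polynomials in $\Sx^{1/2},\Sd,\Su$. It suffices to argue along a subsequence of an arbitrary subsequence. So we may assume that $d^{-1}\tr B$ and $\ip{\bm w_0}{B\bm w_0}$ converge for all $B$, and we still call the first limit $\mathsf t[B]$. By Chebyshev's inequality, the inner product of any two finite sums
\[
B_0\bm w_0+\textstyle\sum_kB_k\bm\xi_k
\]
converges in probability to a constant. Give these sums the limiting inner product, discard null vectors, and complete. This is $\HH$, and we write $w_0,\xi_k$ for its generators.

A finite sum $w$ is represented by the corresponding random vector $[w]\in\RR^d$. For general $w\in\HH$, define $[w]$ by moving slowly enough, as $d\to\infty$, along finite sums that converge to $w$. Then $\ip{[w]}{[v]}\to\ip wv$, so $w\mapsto[w]$ is linear up to $\approx$. Each $B$ acts boundedly on $\HH$, with $[Bw]\approx B[w]$. The same holds for uniform limits of polynomials, such as $\Sd^{1/2}$ and $\Lambda^{-1}$.

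\paragraph{The operator}
List the vectors $Bw_0$ and $B\xi_k$, with $B$ a monomial. Start with $w_0$, let $\xi_1,\xi_2,\dots$ appear in this order, and put $\xi_k$ before every other $B\xi_k$. Apply Gram--Schmidt, skipping dependent vectors. Each $\xi_k$ is orthogonal to its predecessors and is kept. We obtain an orthonormal basis $(e_k)$ of $\HH$ in which $e_1=w_0/\sqrt\rho$ and $e_k$ involves no $\xi_j$ with $j\ge k$. Likewise, the monomials in $\eta,h_1,h_2,\dots$, suitably listed, give an orthonormal basis $(\phi_k)$ of $\KK$ in which $\phi_k$ involves no $h_j$ with $j>k$. Define bounded operators $T,\G:\HH\to\KK$ and $S:\KK\to\HH$ by
\[
Te_k=h_k,\qquad S\phi_k=\xi_k,\qquad \G=T+S^*.
\]
The variables $Tw$ are jointly Gaussian, centred and independent of $\eta$, with $\E[Tw\,Tv]=\ip wv$ and $Tw_0=\nu$. For $S$, the definition of the inner product gives
\begin{equation}\label{eq:S}
\ip{Bw_0}{B'Su}=0,\qquad \ip{BSu}{B'Sv}=\mathsf t[B^\top B']\,\ip uv .
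\end{equation}

\subsection{The data matrix as an operator}\label{sec:op}

\begin{lemma}\label{lem:op}
The vectors $\bm h_k,\bm\xi_k$ can be coupled with the data so that, for all $w\in\HH$ and $u\in\KK$,
\[
\bm G[w]\approx[\G w],\qquad \bm G^\top[u]\approx[\G^*u],\qquad (y_i[u]_i)_{i\le n}\approx[yu].
\]
\end{lemma}

\begin{proof}
We construct $\bm h_1,\bm\xi_1,\bm h_2,\bm\xi_2,\dots$ in this order. By the choice of bases, $[e_k]$ is known before $\bm h_k$, and $[\phi_k]$ before $\bm\xi_k$. Let $(\bm e_k)$ and $(\bm\phi_k)$ be the Gram--Schmidt orthonormalisations of $([e_k])$ and $([\phi_k])$, completed by a fixed rule in case of linear dependence. Let $E_k$ and $F_k$ project onto the spans of their first $k$ terms. With fresh standard Gaussian vectors $\bm h_k',\bm\xi_k'$, put
\[
\bm h_k=(I-F_{k-1})\bm G\bm e_k+F_{k-1}\bm h_k',\qquad
\bm\xi_k=(I-E_k)\bm G^\top\bm\phi_k+E_k\bm\xi_k' .
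\]
For $k>\min(n,d)$ use the fresh vectors themselves.

Suppose that, given $\bm\eta$ and the vectors preceding $\bm h_k$, the block $(I-F_{k-1})\bm G(I-E_{k-1})$ is distributed like the same block of an independent copy of $\bm G$. This is true for $k=1$. In suitable orthonormal coordinates, $\bm h_k$ reads one column of the block and $\bm\xi_k$ reads one row of what remains. By rotational invariance each is standard Gaussian given the past, and the hypothesis passes to $k+1$. The vectors therefore have the required joint law. In particular the Gram matrices of $([e_k])$ and $([\phi_k])$ tend to the identity, so $\bm e_k\approx[e_k]$ and $\bm\phi_k\approx[\phi_k]$.

Fix $k$. The terms $F_{k-1}\bm h_k'$ and $E_k\bm\xi_k'$ are $\approx0$, because the projections have bounded rank. By construction, $\ip{\bm\phi_j}{\bm G\bm e_l}$ equals $\ip{\bm\xi_j}{\bm e_l}$ if $j<l$, and $\ip{\bm\phi_j}{\bm h_l}$ if $j\ge l$. Hence
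\[
\bm G\bm e_k\approx\bm h_k+\sum_{j<k}\ip{\xi_j}{e_k}[\phi_j],\qquad
\bm G^\top\bm\phi_k\approx\bm\xi_k+\sum_{j\le k}\ip{h_j}{\phi_k}[e_j].
\]
For larger $j$ these coefficients vanish, again by the choice of bases. So the right-hand sides are $[Te_k+S^*e_k]$ and $[S\phi_k+T^*\phi_k]$. This proves the first two claims for basis vectors. They extend by density, since the norm of $\bm G$ is bounded w.h.p.

Finally $\bm G\bm w_0=\|\bm w_0\|\bm h_1$ and $\|\bm w_0\|\to\sqrt\rho$. Dilations act continuously on $L^1_{\rm loc}(\RR)$, so $\PP(y_i\ne[y]_i)\to0$. Thus $\E\big[[u]_i^2;\,y_i\neq[y]_i\big]\to0$, which gives the third claim.
\end{proof}

\subsection{Reformulation of the problem}\label{sec:ref}

Write the risk \eqref{eq:risk} for the operator $\G$:
\[
R(\theta)=\alpha\,\E\,g\big(Z(\theta)\big)+\frac\lambda2\|\theta\|^2,\qquad
Z(\theta)=y\,\G\Sx^{1/2}\theta-\et\|\theta\|_\delta,\qquad\theta\in\HH .
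\]
By (A2), $|g(a)-g(b)|\le C(1+|a|+|b|)|a-b|$. So $R$ is convex and Lipschitz on bounded sets, and w.h.p.\ so is $R_d$, uniformly in $d$. By the chain rule, the subgradients of $R$ at $\theta$ are the vectors
\[
\gamma=\lambda\theta-\Sx^{1/2}\G^*u+\et\ip yu\,\Sd^{1/2}p,
\]
where $-yu\in\partial g(Z(\theta))$ a.s., $\|p\|\le1$ and $\ip p{\Sd^{1/2}\theta}=\|\theta\|_\delta$. Note that $yu\ge0$. If $P=\|\theta\|_\delta^2>0$ then $p=\Sd^{1/2}\theta/\sqrt P$, so $\theta$ minimises $R$ exactly when some $u\in\KK$ satisfies
\begin{equation}\label{eq:crit}
-yu\in\partial g\big(Z(\theta)\big),\qquad
(\lambda+\hat P\Sd)\theta=\Sx^{1/2}(Su+T^*u),\qquad\text{where }\hat P=\frac{\et\ip yu}{\sqrt P}.
\end{equation}
We then call $(\theta,u)$ a \emph{critical pair}.

\begin{lemma}\label{lem:exp}
Fix $\theta\in\HH$ and a subgradient $\gamma$ as above, and put $Z=Z(\theta)$. Then $R_d([\theta])\to R(\theta)$. Uniformly over $\bt$ of bounded norm, with $\bm\Delta=\bt-[\theta]$,
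\begin{equation}\label{eq:exp}
R_d(\bt)=R(\theta)+\ip{[\gamma]}{\bm\Delta}+\frac\lambda2\|\bm\Delta\|^2+\et\ip yu D_\delta(\bt)+D_g(\bt)+o(1),
\end{equation}
where $D_\delta(\bt)=\|\bt\|_\delta-\ip{[p]}{\Sd^{1/2}\bt}\ge-o(1)$ and
\[
D_g(\bt)=\frac1d\sum_i\Big\{g(Z_i(\bt))-g([Z]_i)+[yu]_i\big(Z_i(\bt)-[Z]_i\big)\Big\}\ge0 .
\]
\end{lemma}

\begin{proof}
The lower bounds are the Cauchy--Schwarz and subgradient inequalities. Let $\bm Z(\bt)=(Z_i(\bt))_i$. Lemma~\ref{lem:op} gives $\bm Z([\theta])\approx[Z]$, and the law of large numbers gives $R_d([\theta])\to R(\theta)$. By the definition of $D_g$, the loss term of $R_d(\bt)$ is
\[
\alpha\,\E g(Z)-\ip{[yu]}{\bm Z(\bt)-\bm Z([\theta])}+D_g(\bt)+o(1).
\]
By Lemma~\ref{lem:op}, the inner product is $\ip{[\Sx^{1/2}\G^*u]}{\bm\Delta}-\et\ip yu(\|\bt\|_\delta-\|\theta\|_\delta)+o(1)$. Also $\|\bt\|_\delta-\|\theta\|_\delta=\ip{[\Sd^{1/2}p]}{\bm\Delta}+D_\delta(\bt)+o(1)$. Expanding the ridge term gives \eqref{eq:exp}.
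\end{proof}

Let $\theta$ minimise $R$. Among the points with $R_d(\bt)\le R_d([\theta])$ and $\|\bt-[\theta]\|\le1$, let $\bt_d$ be one farthest from $[\theta]$. Call $\theta$ \emph{stable} if $\bt_d\approx[\theta]$. The set $\{R_d\le R_d([\theta])\}$ is convex and contains $[\theta]$, so stability makes the whole set shrink to $[\theta]$. In that case $R_d$ has minimisers w.h.p., all of them are $\approx[\theta]$, and their overlaps tend to those of $\theta$.

Taking $\gamma=0$ in \eqref{eq:exp} gives
\begin{equation}\label{eq:small}
\frac\lambda2\|\bt_d-[\theta]\|^2+\et\ip yu D_\delta(\bt_d)+D_g(\bt_d)\le o(1).
\end{equation}
If $\lambda>0$, then $R$ has a unique minimiser by strong convexity, and \eqref{eq:small} shows that it is stable.

\subsection{Fixed point equations by rotation}\label{sec:fp}

We first read each half of the system in terms of $S$ and $T$. From now on $w=\Sx^{1/2}\theta$.

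\begin{lemma}\label{lem:calc}
(a) If $\|u\|^2=\hat q$ and
\begin{equation}\label{eq:theta}
\theta=\Lambda^{-1}\Sx^{1/2}(\hat mw_0+Su),
\end{equation}
then $\ip{w_0}w=\hat m\,\mathsf s[\Lambda^{-1}]$, $\ip\theta{B\theta}=Q[B]$ and $S^*w=\mathsf t[\Sx\Lambda^{-1}]\,u$.

(b) Let $\ip{w_0}w=m$ and $\|w\|^2=q$, with $m^2<\rho q$. Put $\omega=Tw$ and $u=f_g(y,\omega)$, and define the hatted variables by \eqref{eq:channel}. Then $\|u\|^2=\hat q$, $\et\ip yu/\sqrt P=\hat P$ and $T^*u=\hat mw_0-\hat Vw$.
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:S}. In (b), the triple $(\nu,\omega,y)$ has the law used in \eqref{eq:channel}, which gives the first two identities. For the third, test both sides against $v\in\HH$, using $\ip{T^*u}v=\alpha\,\E[u\,Tv]$. If $v\perp w_0,w$, then $Tv$ is independent of $u$ and both sides vanish. If $v=w_0-(m/q)w$, the identity is the definition of $\hat m$. If $v=w-(m/\rho)w_0$, then $Tv$ is independent of $(\nu,y)$, and Gaussian integration by parts gives $\alpha\,\E[u\,Tv]=-\hat V\|v\|^2$, as required.
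\end{proof}

\begin{lemma}\label{lem:rot}
If there is a critical pair for which $\lambda+\hat P\Sd$ is bounded below uniformly in $d$, then \eqref{eq:channel}--\eqref{eq:prior} have a solution.
\end{lemma}

\begin{proof}
Pairing \eqref{eq:crit} with $\theta$ gives $\ip u{\G w}>0$, so $u$ and $w$ are non-zero. Let $\Pi$ project onto $w_0^\perp$, and put $b=\Pi T^*u$. If $\Pi w=0$, then $Z=Z(\theta)$ has the form $ay\nu-\et\sqrt P$ with $a\ne0$. It has no atoms, so $u=-yg'(Z)$ depends only on $(\eta,h_1)$, and $b=0$. In all cases,
\[
\ip u{\G w}=c+\ip b{\Pi w}+\ip u{S^*w},\qquad c=\ip{T^*u}{e_1}\ip{e_1}w .
\]

\emph{Rotating $\theta$.} Choose an orthogonal map $O$ of $\KK$ that sends $S^*w$ to a non-negative multiple of $u$. By \eqref{eq:S}, the rule $Bw_0\mapsto Bw_0$, $BSv\mapsto BSOv$ defines an orthogonal map of $\HH$ commuting with every $B$. Let $\theta',w'$ be the images of $\theta,w$. Then $S^*w'=OS^*w$. By \eqref{eq:crit}, $\theta$ is the unique minimiser of
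\[
x\mapsto\tfrac12\ip x{(\lambda+\hat P\Sd)x}-\ip u{\G\Sx^{1/2}x}.
\]
The quadratic term is the same at $\theta'$. So $\ip u{\G w'}\le\ip u{\G w}$, with equality only if $\theta'=\theta$.

\emph{Rotating $u$.} Choose an orthogonal map $O'$ of $\HH$ that fixes $w_0$ and sends $b$ to a non-positive multiple of $\Pi w$. In the functions $u$ and $Z$, replace each $h_k$ by $TO'e_k$, and call the results $u'$ and $Z'$. Then $(y,u',Z')$ has the law of $(y,u,Z)$, and $T^*u'=O'T^*u$. Taking expectations in
\begin{equation}\label{eq:sub}
g(Z)\ge g(Z')-yu'(Z-Z')
\end{equation}
gives $\ip{yu'}Z\ge\ip{yu}Z$. Since $\ip y{u'}=\ip yu$, this says $\ip{u'}{\G w}\ge\ip u{\G w}$.

\emph{Equality.} Put $\Gamma=c-\|b\|\|\Pi w\|+\|u\|\|S^*w\|$. The Cauchy--Schwarz inequality, applied to $\ip b{\Pi w'}$ and to $\ip{u'}{S^*w}$, gives the two ends of the chain
\begin{equation}\label{eq:chain}
\Gamma\le\ip u{\G w'}\le\ip u{\G w}\le\ip{u'}{\G w}\le\Gamma .
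\end{equation}
All four inequalities are thus equalities. The second gives $\theta'=\theta$, and the first then gives $\ip b{\Pi w}=-\|b\|\|\Pi w\|$. Recalling that $b=0$ if $\Pi w=0$, we conclude that
\begin{equation}\label{eq:align}
S^*w=Vu,\qquad T^*u=\hat mw_0-\hat Vw\qquad\text{for some }V,\hat V\ge0,\ \hat m\in\RR .
\end{equation}

\emph{The equations.} Put $m=\ip{w_0}w$, $q=\|w\|^2$ and $\hat q=\|u\|^2$. Substituting \eqref{eq:align} in \eqref{eq:crit} gives \eqref{eq:theta}, so Lemma~\ref{lem:calc}(a) gives \eqref{eq:prior}. In particular $V=\mathsf t[\Sx\Lambda^{-1}]>0$. Hence $S^*w\neq0$, so $w$ is not a multiple of $w_0$ and $m^2<\rho q$. Next, $\G w=Tw+Vu$, so the inclusion in \eqref{eq:crit} says that $u=f_g(y,Tw)$, by \eqref{eq:prox}. Comparing Lemma~\ref{lem:calc}(b) with \eqref{eq:align} gives \eqref{eq:channel}.
\end{proof}

\subsection{Every solution describes the minimiser}\label{sec:conv}

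\begin{lemma}\label{lem:conv}
For every solution of \eqref{eq:channel}--\eqref{eq:prior} there is a critical pair $(\theta,u)$ with overlaps $m,q,P,A$, such that $u=f_g(y,\omega)$ and $\G w=\mathcal P(y,\omega)$, where $\omega=Tw$.
\end{lemma}

\begin{proof}
For $u$ on the sphere $\mathbb S=\{\|u\|^2=\hat q\}$ of $\KK$, define $\theta$ by \eqref{eq:theta} and put $\Phi(u)=f_g(y,Tw)$. By Lemma~\ref{lem:calc}, $\theta$ has the stated overlaps and $\Phi$ maps $\mathbb S$ to itself. At a fixed point the same lemma gives \eqref{eq:align}, which with \eqref{eq:prox} and \eqref{eq:theta} gives \eqref{eq:crit}. It remains to find a fixed point.

Put $\sigma^2=q-m^2/\rho$ and $M=\Sx^{1/2}\Lambda^{-1}\Sx^{1/2}$. For $u\ne u'$ in $\mathbb S$, write $Tw=m\nu/\rho+\sigma N$ and $Tw'=m\nu/\rho+\sigma N'$. The standard Gaussians $N,N'$ are independent of $(\nu,y)$. By \eqref{eq:S}, their correlation $c$ satisfies $2\sigma^2(1-c)=\mathsf t[M^2]\|u-u'\|^2$. Expand $f_g(y,m\nu/\rho+\sigma N)$ in Hermite polynomials of $N$, and let $a_k$ be the squared norm of the part of degree $k$. Since $-1/V\le\partial_\omega f_g\le0$ and $\hat VM\preceq I$,
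\[
\sum_kka_k=\sigma^2\alpha\,\E(\partial_\omega f_g)^2\le\sigma^2\hat V/V,\qquad \hat V\,\mathsf t[M^2]\le\mathsf t[M]=V .
\]
Therefore
\[
\|\Phi(u)-\Phi(u')\|^2=2\sum_ka_k(1-c^k)\le2(1-c)\sum_kka_k\le\|u-u'\|^2 .
\]
The first inequality is strict if $a_k>0$ for some $k\ge2$. Otherwise $yf_g$ is affine in $N$ and non-negative, hence constant in $N$, and the left side is zero. In both cases $\|\Phi(u)-\Phi(u')\|=\chi(\|u-u'\|)$, with $\chi$ continuous and $\chi(s)<s$ for $s>0$.

The nested sets $\Phi^k(\mathbb S)$ have diameters decreasing to some $s$ with $s\le\max_{[0,s]}\chi$, so $s=0$. Every orbit of $\Phi$ is therefore Cauchy, and its limit is a fixed point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\lambda>0$]
The minimiser $\theta$ of $R$ is unique and stable, so the overlaps of $\hat\bt$ tend to those of $\theta$. Given a solution, these are $m,q,P,A$ by Lemma~\ref{lem:conv}. If there is no solution, Lemma~\ref{lem:rot} forces $\|\theta\|_\delta=0$, so $P_d\to0$. The errors are computed in Appendix~\ref{app:err}.
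\end{proof}

\section{ERROR METRICS}\label{app:err}

Given the training data, the fields $(\nu,\omega)=(\bt_0^\top\bm x,\hat\bt^\top\bm x)/\sqrt d$ of a fresh sample are Gaussian, with variances $\|\bm w_0\|^2$ and $q_d$ and covariance $m_d$. An attack can shift $\omega$ by any amount up to $\eg\sqrt{A_d}$, and by no more. Hence
\[
E_{\rm gen}=\PP(y\omega<0),\qquad E_{\rm bnd}=\PP\big(0<y\omega<\eg\sqrt{A_d}\big).
\]
The limiting covariance is non-degenerate, so the law of $(\nu,\omega,y)$ converges in total variation. Both probabilities therefore tend to the limits in Theorem~\ref{thm:main}.

In the probit model, $y$ is the sign of a Gaussian whose correlation with $\omega$ is $m/\sqrt{(\rho+\tau^2)q}$. This gives \eqref{eq:egen}. Given $\omega=\sqrt q\,t$, that Gaussian has mean $mt/\sqrt q$ and variance $\rho+\tau^2-m^2/q$. By the symmetry $(y,\omega)\mapsto(-y,-\omega)$, the density of $y\omega/\sqrt q$ is the integrand of \eqref{eq:ebnd}.

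\section{THE UNREGULARISED CASE}\label{app:zero}

Let $\lambda=0$. Fix a solution, let $(\theta,u)$ be the pair of Lemma~\ref{lem:conv}, and put $Z=Z(\theta)$. For part (i) of the theorem we only need to show that $\theta$ is stable. Note that $u\ne0$, since otherwise $\hat m=\hat q=0$ and $q=0$.

\begin{lemma}\label{lem:ray}
On $t\ge0$, the function $R(t\theta)=\alpha\,\E g(tZ)$ is minimised only at $t=1$.
\end{lemma}

\begin{proof}
The variable $Z=y\mathcal P(y,\omega)-\et\sqrt P$ has support $\RR$, because $\mathcal P$ is continuous and onto. If there were another minimiser, there would be one with $0<t\ne1$. Equality in the convexity inequality would make $g$ affine between $z$ and $tz$, for a dense set of $z$ and hence for all $z$. Then $g$ would be affine on both half-lines, contrary to (A3).
\end{proof}

\subsection{Stability with an adversary}

If $\et>0$, then \eqref{eq:small} gives $D_\delta(\bt_d)\to0$. With $t=\|\bt_d\|_\delta/\sqrt P$,
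\[
\|\bt_d-t[\theta]\|_\delta^2=2\|\bt_d\|_\delta\,D_\delta(\bt_d)+o(1),
\]
so $\bt_d\approx t[\theta]$ by (A3). By the Lipschitz bound, $R_d(t[\theta])\to R(t\theta)$ uniformly for bounded $t$. Thus $R(t\theta)=R_d(\bt_d)+o(1)\le R(\theta)+o(1)$, and $t\to1$ by Lemma~\ref{lem:ray}.

\subsection{Stability without an adversary}

Let $\et=0$. By (A3) we may use $w$ as the variable, which amounts to taking $\Sx=I$. Put $\bm\Delta=\bt_d-[w]$, so that $\|\bm\Delta\|\le1$. The loss may have affine pieces, as the hinge loss does. They are recorded by
\[
\mathcal I=\{t\in\RR:\ g(Z+yt)=g(Z)-ut\},
\]
a closed interval that depends on $(y,\omega)$, contains $0$ and is not all of $\RR$.

The equations give $1=V\hat V=\alpha\,\E[1-\partial_\omega\mathcal P]$. As $\mathcal P$ is not constant, $\alpha>1$. If $\mathcal I\ne\{0\}$, then $-yf_g$ is the slope of one of the countably many affine pieces of $g$. A Lipschitz function has derivative zero almost everywhere on each level set, so $\partial_\omega\mathcal P=1$ a.s.\ on this event. It follows that $\PP(\mathcal I=\{0\})\ge1/\alpha$. Fix an event $\mathcal E\subset\{\mathcal I=\{0\}\}$, determined by $(y,\omega)$, of probability exactly $1/\alpha<1$.

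\paragraph{Step 1: $w$ is the only minimiser of $R$}
Since $\G^*u=0$, we have $R(w+v)-R(w)=\alpha\,\E[g(Z+y\G v)-g(Z)+u\,\G v]$. So if $w+v$ is a minimiser, then $\G v\in\mathcal I$ a.s. Write $v=aw_0+tw+v'$ with $v'\perp w_0,w$, and put $L=a\nu+t\mathcal P(y,\omega)$. Then $\G v=L+Tv'+S^*v'$, where $Tv'\sim\mathcal N(0,\|v'\|^2)$ is independent of $(\nu,\omega,y)$. Hence
\[
\|v'\|^2\ge\|S^*v'\|^2\ge\alpha\,\E\dist(L+Tv',\mathcal I)^2
=\|v'\|^2+\alpha\,\E[L^2;\mathcal E]+\alpha\,\E[\dist(L+Tv',\mathcal I)^2;\mathcal E^c].
\]
The last term is positive unless $v'=0$. So $v'=0$, and $L=0$ on $\mathcal E$. Given $(y,\omega)$ the variable $\nu$ has a density, so $a=0$. Lemma~\ref{lem:ray} and convexity then give $t=0$.

\paragraph{Step 2: $\ip{\bm\Delta}{[e]}\to0$ for each $e\in\HH$}
Take a countable dense set of points $x\in\HH$, with subgradients $\gamma_x\in\partial R(x)$. By \eqref{eq:exp},
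\[
R(x)+\ip{[\gamma_x]}{\bt_d-[x]}\le R(w)+o(1).
\]
Any subsequence has a further one along which these errors vanish, and the inner products among $[w],[x],[\gamma_x],[e_k]$ converge, almost surely. Fix such an outcome. By Bessel's inequality, any coordinatewise limit point of $(\ip{\bm\Delta}{[e_k]})_k$ is the coordinate sequence of some $v\in\HH$. It satisfies $R(x)+\ip{\gamma_x}{w+v-x}\le R(w)$ for all our $x$. Let $x\to w+v$; the $\gamma_x$ stay bounded, so $R(w+v)\le R(w)$. By Step~1, $v=0$. This proves the claim for each $e_k$, and so for all $e$.

\paragraph{Step 3: $\bm\Delta\approx0$}
There are $K\ge0$ and an event $\mathcal E'\subset\mathcal E^c$ of positive probability on which $\mathcal I\subset(-\infty,K]$, or else one on which $\mathcal I\subset[-K,\infty)$. The two cases are symmetric and we treat the first. Fix $r>0$ and a small $\kappa>0$. Below, $c>0$ and the constants in $O(\cdot)$ do not depend on $\kappa$.

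Approximate $\mathcal E$ and $\mathcal E'$ by disjoint events depending only on $(\eta,h_1,\dots,h_k)$, for a large fixed $k$. This yields disjoint sets of rows $J,J'$, determined by $(\bm\eta,\bm h_1,\dots,\bm h_k)$, with $|J|=\lfloor(1-\kappa)d\rfloor$ and $|J'|\ge cd$. W.h.p., all but $O(\kappa d)$ rows of $J$ satisfy $\mathcal E$, and all but $O(\kappa d)$ rows of $J'$ satisfy $\mathcal E'$.

With a fresh copy $\bm G'$ of $\bm G$, put $\tilde{\bm G}=\bm G'+(I-F_k)(\bm G-\bm G')(I-E_k)$. By the proof of Lemma~\ref{lem:op}, this is a copy of $\bm G$ independent of $J$ and $J'$. Step~2 and Lemma~\ref{lem:op} give $E_k\bm\Delta\approx0$ and $F_k\bm G\bm\Delta\approx0$, and independence gives $F_k\bm G'\bm\Delta\approx0$. Hence $\tilde{\bm G}\bm\Delta\approx\bm G\bm\Delta$.

By \eqref{eq:small}, $D_g(\bt_d)\to0$. Let $\mathcal I_i$ be the value of $\mathcal I$ in row $i$. The $i$th term of $D_g$ is a convex function of $t_i=[y]_i(Z_i(\bt_d)-[Z]_i)$ that vanishes exactly on $\mathcal I_i$. Its infima over $\{\dist(\cdot,\mathcal I_i)\ge\kappa^2/2\}$ are positive and i.i.d., so only $o(d)$ of the $t_i$ lie in these sets. By Lemma~\ref{lem:op}, $|t_i-(\tilde{\bm G}\bm\Delta)_i|\le\kappa^2/2$ for all but $o(d)$ rows. So w.h.p., with $O(\kappa d)$ exceptional rows,
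\begin{equation}\label{eq:rows}
|(\tilde{\bm G}\bm\Delta)_i|\le\kappa^2\quad(i\in J),\qquad (\tilde{\bm G}\bm\Delta)_i\le K+1\quad(i\in J').
\end{equation}

W.h.p.\ the rows $J$ of $\tilde{\bm G}$, and hence every subset of them, have least singular value at least $\kappa/3$. By \eqref{eq:rows}, $\bm\Delta$ is within $3\kappa$ of the kernel of a subset that omits $O(\kappa d)$ rows. There are $e^{O(\kappa\log(1/\kappa))d}$ such kernels, each of dimension $O(\kappa d)$. Take a $\kappa$-net of the unit ball of each. The union of the nets has $e^{O(\kappa\log(1/\kappa))d}$ points, is independent of the rows $J'$ given $J$ and $J'$, and contains a point within $4\kappa$ of $\bm\Delta$.

For a fixed $\bm v$ with $\|\bm v\|\ge r/2$, the entries $(\tilde{\bm G}\bm v)_i$, $i\in J'$, are independent $\mathcal N(0,\|\bm v\|^2)$. By Hoeffding's inequality at least $cd$ of them exceed $K+2$, except with probability $e^{-cd}$. For small $\kappa$, this holds w.h.p.\ for all net points of norm at least $r/2$. If $\|\bm\Delta\|\ge r$, it applies to the net point $\bm v$ near $\bm\Delta$. But $\|\tilde{\bm G}(\bm v-\bm\Delta)\|=O(\kappa)$, so only $O(\kappa^2d)$ entries of $\tilde{\bm G}\bm v$ and $\tilde{\bm G}\bm\Delta$ differ by more than $1$. For small $\kappa$ this contradicts \eqref{eq:rows}. Thus $\|\bm\Delta\|<r$ w.h.p., which completes the proof of part (i).

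\subsection{Existence of a solution}

Assume the hypothesis of part (ii) for $\lambda=0$. Adding a ridge $\lambda'>0$ gives an estimator of norm at most $C$, and changes the minimum by at most $\lambda'C^2/2$. By Section~\ref{sec:ref}, the corresponding minimisers in $\HH$ have norm at most $C$, and the minima converge. A weak limit point $\theta$ as $\lambda'\to0$ therefore minimises $R$, and $R(\theta)=\lim\min R_d$ lies strictly between $\alpha\inf g$ and $\alpha g(0)$. So $\theta\ne0$, and it belongs to a critical pair with $u\ne0$. If $\et>0$, then $\hat P>0$ and Lemma~\ref{lem:rot} applies.

If $\et=0$, we follow the proof of that lemma up to \eqref{eq:chain}, whose second inequality is now trivial because $\G^*u=0$. We have $b=T^*u=-Su\ne0$, so $\Pi w\ne0$. The first equality in \eqref{eq:chain} puts $\Pi w'$, and hence $\Pi w$, in the range of $S$. The last gives $S^*w=Vu'$, so $\Pi w=VSu'$ with $V>0$. Then $T^*u'=O'b=-Su'$. The third makes \eqref{eq:sub} an equality a.s., so $-yu'\in\partial g(Z)$. Thus $(\theta,u')$ is a critical pair satisfying \eqref{eq:align} with $\hat V=1/V$. The last paragraph of the proof of Lemma~\ref{lem:rot} now gives a solution. \qed

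\end{document}
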